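# The Identifiability of One-Variable Patterns from Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner for one-variable pattern languages sees strings obtained by substituting a random string into an unknown pattern. We ask whether the distribution of these examples determines the pattern at all. Under the assumptions of Reischuk and Zeugmann it does not. Two binary patterns of length seven can have the same example distribution, and so can three longer ones. Hence their learnability theorems fail as stated, for every learner.

Our main structural result is a *divisibility theorem*. Take a sample with no common first letter and no common last letter. The languages of the one-variable patterns generating it are ordered by reverse inclusion exactly as the numbers of variable occurrences are ordered by divisibility. This bounds the number of descriptive patterns by a divisor function, and the bound is attained up to a logarithmic factor.

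Finally, we show that a condition on letter counts restores uniqueness and linear expected total learning time. For distributions on two substitutions we determine exactly which differences of letter counts permit ambiguity.

## 1. INTRODUCTION

Pattern languages were introduced by Angluin [1]. A one-variable pattern is a string of letters and occurrences of a variable $x$, and it generates strings when $x$ is replaced by a nonempty string. Consider

$$\pi = x\,baaab\,x \qquad\text{and}\qquad \psi = xbxxxbx .$$

For $x=a$ both patterns produce $abaaaba$. Now put $z=baaab$. Substituting $zbz$ in $\pi$, or $z$ in $\psi$, gives the same string $zbzzzbz$. Thus a source emitting these two strings has two explanations. Both use a single letter as one substitution, so neither can be refined. This paper studies when such ambiguity occurs.

Let us recall the earlier work. Angluin [1] learns pattern languages by computing *descriptive* patterns, that is, patterns whose language is minimal among those containing the sample. Lange and Wiehagen [8] merge shortest examples. Erlebach *et al.* [3] learn a one-variable pattern of length $n$ in expected total time $O(n^2\log n)$. Reischuk and Zeugmann [10] give a learner that needs no shortest examples, and state an $O(n)$ bound for every substitution distribution satisfying four mild assumptions.

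The last paper recognizes one obstacle to learning. If all substitutions themselves follow a nontrivial pattern, this pattern cannot be separated from the target. One of the four assumptions excludes this case, and so acts as an irreducibility condition. Whether the resulting factorization of an example distribution into a pattern and an irreducible source is *unique* does not seem to have been asked. The example above shows that it is not, even under all four assumptions.

We then determine what can be recovered. Call the number of variable occurrences the *degree* of a pattern. Once the common prefix and suffix of the examples have been removed, a consistent pattern is determined by its degree. Moreover, one consistent pattern is an instance of another as soon as its degree is a multiple of the other's. Consequently, ambiguity under the four assumptions requires the letter counts of the substitutions to be congruent modulo some $g\ge2$. We show that they must also be totally ordered. If either condition fails, the conclusion of [10] can be restored, although the bound on the number of rounds needs an additional term.

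The closest structural results we know come from other areas. Ritt [11] and Engstrom [2] showed how degrees govern the decompositions of a polynomial. Gao and Hill [4, Lemma 2.8, Propositions 2.9 and 2.10] proved analogous statements for the strings from which a rank-one word is built. In their setting the constants are powers of one letter, and a second letter marks the positions of the blocks. The decompositions then form a lattice. In our setting constants and substitutions may imitate each other, the lattice property fails, and divisibility needs a different proof. We do use their residue argument in Section 5. Our question can also be read as one about the word equation $\pi(x)=\psi(y)$. For equations in two variables see Ilie and Plandowski [7], and for one variable see Nowotka and Saarela [9]. We need none of their results.

## 2. PRELIMINARIES

Let $\Sigma$ be a fixed finite alphabet containing distinct letters $a,b$. A *pattern* is a nonempty string over $\Sigma\cup\{x\}$, and $\deg\pi$ is the number of occurrences of $x$ in $\pi$. We write $\pi(u)$ for the result of replacing $x$ by a string $u$, and $\pi\circ\phi$ if it is replaced by a pattern $\phi$. Degrees multiply under composition. We set $L(\pi)=\{\pi(u)\mid u\in\Sigma^+\}$. Distinct patterns generate distinct languages [1].

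A *symmetry* of $u$ is a nonempty string of length at most $|u|/2$ that is both a prefix and a suffix of $u$. If some nonempty proper prefix of $u$ is also a suffix, then the shortest one is a symmetry. A string without a symmetry is *nonsymmetric*. Let $sym(u)$ be the number of symmetries of $u$.

Let $Z$ be a random string with distribution $\mu$ on $\Sigma^+$. The support of $\mu$ is called its *range*, and $\mu_\pi$ denotes the distribution of $\pi(Z)$. A learner receives independent examples $X_i=\pi(Z_i)$, one per round, and outputs a pattern after each. It knows neither $\pi$ nor $\mu$, and its outputs have to converge to $\pi$ (cf. Gold [5]). The *total learning time* is the number of operations until convergence, on a unit-cost random access machine.

The assumptions of [10] are as follows.

***Assumption* 1.** $E[|Z|]<\infty$.

***Assumption* 2.** $p_0:=\sup_{|\phi|>1}\Pr[Z\in L(\phi)]<1$.

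***Assumption* 3.** $E[|Z|\cdot sym(Z)]<\infty$.

***Assumption* 4.** $p_{\rm sym}:=\Pr[Z\text{ has a symmetry}]<1$.

Let $p$ be the largest probability with which $Z$ begins with a given letter or ends with a given letter. In [10], $p<1$ is inferred from Assumption 2. The range $\{a,aa\}$ shows that this does not follow, and on this range $ax$ and $xa$ are trivially indistinguishable. We exclude such cases explicitly.

DEFINITION 1. A distribution $\mu$ is ***admissible*** if it satisfies Assumptions 1 through 4 and $p<1$. An admissible $\mu$ is ***ambiguous*** if $\mu_\pi=\nu_\psi$ for some admissible $\nu$ and patterns $\pi\ne\psi$.

A pattern of length at least 2 begins with a letter, ends with a letter, or generates only strings with a symmetry. Hence $p_0\le\max\{p,p_{\rm sym}\}$.

DEFINITION 2. A set $S\subseteq\Sigma^+$ is ***branching*** if its strings neither all begin with the same letter nor all end with the same letter. A pattern is ***trimmed*** if it begins and ends with $x$. We set $\mathrm{Cons}(S)=\{\pi\mid S\subseteq L(\pi)\}$.

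Thus $p<1$ says that the range is branching. In this case constant patterns are recognized by having only one example. Any other pattern has the form $y\phi y'$ with $\phi$ trimmed and $y,y'\in\Sigma^*$. Here $y$ and $y'$ are the longest common prefix and suffix of the examples, and removing them leaves a branching set. It therefore suffices to study $\mathrm{Cons}(S)$ for branching $S$.

For such $S$, every $\pi\in\mathrm{Cons}(S)$ is trimmed. For $w\in S$ let $w/\pi$ be the unique string $u$ with $\pi(u)=w$. It is a prefix and a suffix of $w$, so $S/\pi=\{w/\pi\mid w\in S\}$ is branching, too.

DEFINITION 3. Let $P(w)\in\mathbb Z^\Sigma$ be the vector of letter counts of $w$. The ***content*** $\mathrm{cont}(S)$ is the greatest common divisor of all entries of all vectors $P(w)-P(w')$ with $w,w'\in S$. It is 0 if all these vectors vanish.

LEMMA 1. *Let $S$ be branching and $\pi,\psi\in\mathrm{Cons}(S)$.*

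(1) *Any two patterns that agree on all substitutions from a branching set are equal.*

(2) *For $w,w'\in S$ we have $P(w)-P(w')=\deg\pi\cdot\big(P(w/\pi)-P(w'/\pi)\big)$. Hence $\mathrm{cont}(S)=\deg\pi\cdot\mathrm{cont}(S/\pi)$.*

(3) *If $|w/\psi|<|w/\pi|$, then $w/\pi$ has a symmetry.*

*Proof.* For (1), cancel the longest common prefix of the two patterns. If one remainder is empty, so is the other, by comparing lengths. Otherwise they begin with different symbols. Two different letters are impossible, and a letter against $x$ would force all substitutions to begin with that letter. In (2) the constants of $\pi$ cancel. In (3) both strings are prefixes and suffixes of $w$, so the shorter is a prefix and a suffix of the longer. ∎

## 3. AMBIGUOUS DISTRIBUTIONS

If a nonempty string $y$ neither begins nor ends with $a$, the uniform distribution on $\{a,y\}$ is admissible, with $p,p_0,p_{\rm sym}\le1/2$. All distributions in this section have this form.

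THEOREM 1. *Let $g\ge2$, and let $s\in\Sigma^+$ neither begin nor end with $a$. Put*

$$z=(sa)^{g-1}aas,\qquad \pi=(xs)^{g-2}\,xzx,\qquad \psi=(xs)^{2g-3}\,xxxsx .$$

*Let $\mu$ be uniform on $\{a,zsz\}$ and $\nu$ uniform on $\{a,z\}$. Then for every pattern $\theta$ of positive degree,*

$$\theta\circ\pi\ne\theta\circ\psi\qquad\text{and}\qquad\mu_{\theta\circ\pi}=\nu_{\theta\circ\psi}.$$

*Every learner fails with probability at least $1/2$ on one of these two instances.*

*Proof.* Since $a(sa)^{g-1}=(as)^{g-1}a$, we have

$$\pi(a)=(as)^{2g-3}aaasa=\psi(a).$$

Furthermore,

$$\pi(zsz)=(zs)^{2g-4}\,zsz\;z\;zsz=\psi(z).$$

So $\mu_\pi=\nu_\psi$, and applying $\theta$ preserves this equality. The patterns differ because $\deg\pi=g$ and $\deg\psi=2g+1$. A learner's output sequence has the same distribution in both instances, and it cannot converge to both patterns. ∎

The choice $g=2$, $s=b$ gives the example from the Introduction. Theorem 1 contradicts Theorem 1 of [10], and also Theorem 3 of [10] for error probability below $1/2$. The step that fails is Lemma 11 there. It asserts that the target is recovered from two examples if one substitution is nonsymmetric and is not a symmetry of the other. Our two examples meet this hypothesis for both $\pi$ and $\psi$.

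Allowing the learner two final guesses does not help.

THEOREM 2. *There are three distinct binary patterns and three admissible distributions that yield the same example distribution.*

*Proof.* Define the patterns

$$\alpha=aaxa,\qquad\beta=xab\,aax\,a\,axa\,bx,\qquad\gamma=\beta x\alpha\beta,\qquad\pi_1=\gamma\gamma x\gamma .$$

The string $v=\pi_1(a)$ begins with $aab$ and ends with $ba$. Hence $v=aaza=\alpha(z)$ for a string $z$ beginning and ending with $b$. Put $u=\gamma(z)$, $y=uuzu$ and $\pi_2=xxzx$. Then

$$\pi_1(a)=\pi_2(a)=v,\qquad \pi_1(z)=\pi_2(u)=y .$$

Let $r=zabaaz$ and $l=azabzz$. Then $\beta(z)z=ral$, so $uz=ral\,v\,ral$ and

$$y=u\,ral\,v\,ral\,u .$$

Also $al=vbzz$ and $ra=zabv$. Therefore the pattern $\phi=x\,bzz\,u\,zab\,x$ satisfies $\phi(v)=al\,u\,ra$. For $\theta=\phi\,lxr\,\phi$ and $\pi_3=x\,lyr\,x$ we obtain

$$\theta(v)=al\,(u\,ral\,v\,ral\,u)\,ra=\pi_3(a),\qquad\theta(y)=\pi_3(\phi(y)).$$

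Thus $\theta\circ\pi_1$, $\theta\circ\pi_2$ and $\pi_3$ map the ranges $\{a,z\}$, $\{a,u\}$ and $\{a,\phi(y)\}$, respectively, onto $\{\theta(v),\theta(y)\}$. Their degrees are 155, 15 and 2. The strings $z$, $u$ and $\phi(y)$ begin and end with $b$, so the three uniform distributions are admissible. ∎

## 4. THE DIVISIBILITY THEOREM

In these examples no degree divides another. We now show that this is forced.

### 4.1. *Profiles*

Throughout this subsection $S$ is branching, and

$$\pi=xc_1x\cdots c_{km-1}x,\qquad\psi=xd_1x\cdots d_{m-1}x$$

are members of $\mathrm{Cons}(S)$ of degrees $km$ and $m$. The strings $c_j,d_i\in\Sigma^*$ may be empty. Write $u_w=w/\pi$ and $v_w=w/\psi$. Comparing lengths in $\pi(u_w)=\psi(v_w)$ gives

$$|v_w|=k|u_w|+t$$

with an integer $t$ that does not depend on $w$. We do not yet know that $t\geq0$.

Our goal is to write $v_w$ as $k$ copies of $u_w$ separated by constants. A priori, no occurrence of $v_w$ in $w$ need be aligned with occurrences of $u_w$ at both ends. We shall therefore combine information from up to three occurrences.

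The *offset* of an occurrence is the number of letters preceding it. Put

$$h_j=|c_1\cdots c_{j-1}|,\qquad o_i=(i-1)t+|d_1\cdots d_{i-1}| .$$

In $w$, the $j$-th copy of $u_w$ has offset $(j-1)|u_w|+h_j$, and the $i$-th copy of $v_w$ has offset $(i-1)k|u_w|+o_i$.

DEFINITION 4. A ***profile*** is a nondecreasing map $f\colon\{1,\dots,k\}\to\mathbb Z$ with the following two properties.

(P1) If $0\le f(j)\le t$, then for all $w\in S$ the string $u_w$ occurs in $v_w$ at offset $(j-1)|u_w|+f(j)$.

(P2) If $j<k$ and the integer $e$ satisfies $f(j)\le e<f(j+1)$ and $0\le e<t$, then the letter of $v_w$ at offset $j|u_w|+e$ does not depend on $w$.

The ***type*** of $f$ is the pair $\big(\operatorname{sgn}f(1),\ \operatorname{sgn}(f(k)-t)\big)$.

LEMMA 2. *For $1\le i\le m$ the map $f_i(j)=h_{(i-1)k+j}-o_i$ is a profile. The pointwise minimum and maximum of two profiles are profiles.*

*Proof.* Clearly $f_i$ is nondecreasing. Measure offsets from the beginning of the $i$-th copy of $v_w$. Copy number $(i-1)k+j$ of $u_w$ then occupies the interval

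$$\big[(j-1)|u_w|+f_i(j),\ j|u_w|+f_i(j)\big).$$

If $0\le f_i(j)\le t$, this interval lies in $[0,|v_w|)$, which gives (P1). The offset in (P2) lies in $[0,|v_w|)$ and belongs to the constant $c_{(i-1)k+j}$, which gives (P2).

Minima and maxima preserve monotonicity and (P1). Suppose $f(j)\le e<f(j+1)$. If $f$ is a minimum of two profiles, the one attaining it at $j$ satisfies the same two inequalities. If $f$ is a maximum, the one attaining it at $j+1$ does. So (P2) is preserved as well. ∎

In particular, the pointwise median of three profiles is a profile. The next lemma uses the fact that $S$ branches at both ends.

LEMMA 3. *Let $(\alpha_i,\beta_i)$ be the type of $f_i$. Then $\alpha_1=\beta_m=0$, and $\beta_i=\alpha_{i+1}$ for $1\le i<m$.*

*Proof.* The first copies of $u_w$ and $v_w$ begin together, and the last copies end together. Hence $\alpha_1=\beta_m=0$.

Fix $i<m$. Call an integer $e$ *unanimous* if every $w\in S$ has a letter at offset $ik|u_w|+e$, and this letter does not depend on $w$. Put

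$$A=h_{ik},\qquad A'=h_{ik+1},\qquad B=o_i+t,\qquad B'=o_{i+1}.$$

The integers in $[A,A')$ address the constant $c_{ik}$, so they are unanimous. The integers $A-1$ and $A'$ address the last and the first letter of $u_w$, so they are not. Likewise, the integers in $[B,B')$ address $d_i$ and are unanimous, while $B-1$ and $B'$ are not.

Thus $A'$ is the least nonunanimous integer $\ge A$, and $B'$ is the least one $\ge B$. If $A=B$, then $A'=B'$. If $A<B$, then $A'\le B-1<B'$. Symmetrically, $A>B$ implies $A'>B'$. The lemma follows because $A-B=f_i(k)-t$ and $A'-B'=f_{i+1}(1)$. ∎

LEMMA 4. *There is a profile of type $(0,0)$.*

*Proof.* Let $r$ be the least index with $\beta_r=0$. If $r=1$, take $f_1$. Otherwise $f_1$ has type $(0,\sigma)$ with $\sigma=\pm1$. By Lemma 3, $f_r$ has type $(\sigma,0)$ or $(-\sigma,0)$.

In the first case take $\min(f_1,f_r)$ if $\sigma=1$, and $\max(f_1,f_r)$ if $\sigma=-1$.

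In the second case the nonzero signs $\beta_1,\dots,\beta_{r-1}$ pass from $\sigma$ to $-\sigma$. By Lemma 3 some $f_i$ has type $(\sigma,-\sigma)$. In each coordinate, the types of $f_1,f_i,f_r$ take each of the values $-1,0,1$ once. So the median of these three profiles has type $(0,0)$. ∎

We can now state the main structural result.

THEOREM 3 (Divisibility Theorem). *Let $S$ be branching and $\pi,\psi\in\mathrm{Cons}(S)$. The following are equivalent.*

(1) *$\deg\psi$ divides $\deg\pi$.*

(2) *$\pi=\psi\circ\phi$ for a trimmed pattern $\phi$.*

(3) *$L(\pi)\subseteq L(\psi)$.*

*In particular, $\mathrm{Cons}(S)$ contains at most one pattern of each degree.*

*Proof.* Assume (1), and let $f$ be a profile of type $(0,0)$. Then $0=f(1)\le\dots\le f(k)=t$. By (P1), $v_w$ contains $k$ disjoint copies of $u_w$, of which the first is a prefix and the last a suffix. By (P2), the strings between them do not depend on $w$. So there is one trimmed pattern $\phi$ with $v_w=\phi(u_w)$ for all $w\in S$. Now $\pi$ and $\psi\circ\phi$ agree on the branching set $S/\pi$, and Lemma 1(1) gives (2).

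Clearly (2) implies (3). Any two lengths in $L(\psi)$ differ by a multiple of $\deg\psi$, and $|\pi(aa)|-|\pi(a)|=\deg\pi$. Hence (3) implies (1). For the last assertion, note that the only trimmed pattern of degree 1 is $x$. ∎

Together with Lemma 1(2), this shows that one integer suffices to remove the ambiguity of Section 3.

COROLLARY 1. *If $\mu_\pi=\nu_\psi$, and the ranges of $\mu$ and $\nu$ are branching and have the same nonzero content, then $\pi=\psi$.*

### 4.2. *The Number of Representations*

A *representation* of a distribution on strings is a pair $(\pi,\mu)$, with $\mu$ of branching range, for which $\mu_\pi$ is the given distribution. The pattern determines $\mu$ whenever it has positive degree. The representation is *irreducible* if $\mu$ satisfies Assumption 2. Let $\tau(D)$ be the number of divisors of $D$.

THEOREM 4. *Let $D\ge1$. A distribution whose support has content $D$ has at most $\tau(D)$ representations. Some distribution on two binary strings of content $D$ has at least $\tau(D)/(1+\log_2D)$ irreducible representations.*

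*Proof.* By Lemma 1(2) every degree divides $D$, and by Theorem 3 no degree occurs twice.

For the lower bound, choose $i\ge0$ such that $[2^i,2^{i+1})$ contains at least $\tau(D)/(1+\log_2D)$ divisors of $D$. Put $C=2^i-1$ and $c=a^C$. Take the uniform distribution on

$$S=\{\,a^{D-C},\ (bc)^{D-1}b\,\}.$$

The counts of $a$ and $b$ differ by $D(C-1)$ and $D$, so the content is $D$. For each divisor $j$ in the chosen interval, the pattern $(xc)^{D/j-1}x$ generates $S$ from

$$U_j=\{\,a^{j-C},\ (bc)^{j-1}b\,\}.$$

Suppose $U_j\subseteq L(\phi)$ with $|\phi|>1$. Then $\phi$ is trimmed and has degree $k\ge2$. The first string shows that its constants are powers of $a$. The substitution for the second string begins and ends with $b$, so any two consecutive variables of $\phi$ are separated by exactly $c$. Counting $b$'s gives $k\mid j$. The substitution for the first string then has length $j/k-C$. This is not positive, since $j/k<2^i$. Hence there is no such $\phi$, and $p_0\le1/2$. ∎

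By Theorem 3, the patterns just constructed are all descriptive for $S$ among one-variable patterns. The maximal order of $\tau(D)$ is $2^{(1+o(1))\ln D/\ln\ln D}$ (cf. [6, Theorem 317]). So this is also the maximal order of the number of descriptive patterns of a branching sample of content $D$.

## 5. LETTER COUNTS AND UNIQUENESS

It remains to compare patterns whose degrees do not divide each other.

DEFINITION 5. Two distinct strings $u,u'$ are ***incomparable*** if $P(u)-P(u')$ is zero or has both a positive and a negative entry. A set without incomparable strings is a ***chain***.

A chain contains at most one string of each length. By Lemma 1(2), $S$ is a chain iff $S/\pi$ is. The next lemma describes what happens outside chains. Its proof combines the merging of equally long strings from [8] with the residue argument of [4].

LEMMA 5. *Let $S$ be branching and not a chain. Let $\pi,\psi\in\mathrm{Cons}(S)$ be such that neither degree divides the other. Then there are a trimmed pattern $\theta$, a string $c\in\Sigma^*$ and coprime integers $k,l\ge2$ with*

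$$\pi=\theta\circ\big((xc)^{l-1}x\big),\qquad\psi=\theta\circ\big((xc)^{k-1}x\big).$$

*Proof.* Let $w,w'\in S$ be incomparable. There is a vector $(n_\sigma)_{\sigma\in\Sigma}$ of positive integers orthogonal to $P(w)-P(w')$. Let $H$ be the injective morphism with $H(\sigma)=\sigma^{n_\sigma}$ and $H(x)=x$. Then $|H(w)|=|H(w')|$. By Lemma 1(2), the same holds for the pair $w/\pi,\,w'/\pi$ and for the pair $w/\psi,\,w'/\psi$.

For equally long strings $y,y'$, let $y\sqcap y'$ carry $x$ where they differ and their common letter elsewhere. Put

$$\phi=H(w/\pi)\sqcap H(w'/\pi),\qquad\chi=H(w/\psi)\sqcap H(w'/\psi).$$

Both have positive degree, and

$$H(\pi)\circ\phi\;=\;H(w)\sqcap H(w')\;=\;H(\psi)\circ\chi .$$

Write this pattern as $\gamma_0x\gamma_1\cdots x\gamma_M$ with $\gamma_j\in\Sigma^*$. Since $\pi$ and $\psi$ are trimmed, $\phi$ and $\chi$ both begin with $\gamma_0x$ and end with $x\gamma_M$.

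Let $\deg\phi=ek$ and $\deg\chi=el$ with $k,l$ coprime. Then $\deg\pi=lm$ and $\deg\psi=km$ for some $m$, and the hypothesis gives $k,l\ge2$. Let $c_i$ and $d_i$ be the constants following the $i$-th variable of $\pi$ and $\psi$. Put $\eta_j=\gamma_{ej}$ for $0<j<klm$. The two factorizations show the following.

- If $k\nmid j$, then $\eta_j$ depends only on $j\bmod k$. Also $\eta_{ki}=\gamma_MH(c_i)\gamma_0$.
- If $l\nmid j$, then $\eta_j$ depends only on $j\bmod l$. Also $\eta_{li}=\gamma_MH(d_i)\gamma_0$.

By the Chinese remainder theorem, every pair of nonzero residues modulo $k$ and $l$ is attained by some $j$ with $0<j<kl$. Hence all $\eta_j$ with $kl\nmid j$ are equal. As $H$ is injective, all $c_i$ with $l\nmid i$ and all $d_i$ with $k\nmid i$ equal one string $c$. Considering $\eta_{kli}$ gives $c_{li}=d_{ki}$ for $0<i<m$. So $\theta=xc_lxc_{2l}\cdots c_{(m-1)l}x$, read as $x$ if $m=1$, is as required. ∎

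LEMMA 6. *Let $S$ be branching and $\pi\in\mathrm{Cons}(S)$. Suppose that $S/\pi$ contains a nonsymmetric string, and that it has content 1 or is not a chain. Then for every other $\psi\in\mathrm{Cons}(S)$ we have $\deg\psi<\deg\pi$, and all strings in $S/\psi$ have a symmetry.*

*Proof.* The degrees differ by Theorem 3. We claim that the pattern of smaller degree has the longer substitution for every $w\in S$.

If one degree divides the other, this follows from Theorem 3(2) with $\deg\phi\ge2$. This case applies whenever $\mathrm{cont}(S/\pi)=1$, because $\deg\psi$ then divides $\mathrm{cont}(S)=\deg\pi$.

Otherwise $S$ is not a chain, and Lemma 5 applies. Since $\theta$ is injective on strings, $u=w/\pi$ and $v=w/\psi$ satisfy $(uc)^l=(vc)^k$. Thus $|uc|\deg\pi=|vc|\deg\psi$, which proves the claim.

By Lemma 1(3), all substitutions of the pattern of smaller degree have a symmetry. So this pattern is $\psi$. ∎

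We are led to the following additional requirement.

***Assumption* 5.** The range of $\mu$ has content 1 or is not a chain.

It holds if two substitutions have the same length, and also if the differences of the substitution lengths have greatest common divisor 1. In particular it holds for all length-uniform distributions of [10]. Applying Lemma 6 to the trimmed examples yields our uniqueness result.

THEOREM 5. *An admissible distribution that satisfies Assumption 5 is not ambiguous.*

Note that the competing distribution $\nu$ is not required to satisfy Assumption 5. For two substitutions we obtain an exact characterization.

COROLLARY 2. *Let $\Delta\in\mathbb Z^\Sigma$. There is an ambiguous distribution with a range $\{u,u'\}$ such that $P(u')-P(u)=\Delta$ if and only if*

(1) *$\Delta$ or $-\Delta$ is nonnegative,*

(2) *at least two entries of $\Delta$ are nonzero, and*

(3) *the entries of $\Delta$ have a common divisor $g\ge2$.*

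*Proof.* Suppose the three conditions hold, say with $\Delta\ge0$. Name the letters so that $a$ has the least positive entry in $\Delta/g$. If this entry exceeds 1, then some other entry is at least 2. In either case there is a string $s$, neither beginning nor ending with $a$, such that $P(as)=\Delta/g$. In Theorem 1 we then have $P(z)-P(a)=\Delta$.

Conversely, Theorem 5 gives (1), (3) and $\Delta\ne0$. Suppose that only the entry of $a$ is nonzero. Since the range is branching, some letter $b\neq a$ occurs $k\ge1$ times in both $u$ and $u'$. Let $S$ be the set of trimmed examples, with distinct $\pi,\psi\in\mathrm{Cons}(S)$ witnessing the ambiguity and $S/\pi=\{u,u'\}$. By Lemma 1(2), both strings of $S/\psi$ contain $b$ the same number $l$ of times.

If $k\ne l$, the same pattern has the longer substitution in both examples, since $w/\pi$ and $w/\psi$ are prefixes of $w$. By Lemma 1(3), its distribution violates Assumption 4.

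If $k=l$, let $y$ be the shorter and $y'$ the longer of $w/\pi$ and $w/\psi$. Then $y'=ry$, where $r$ contains no $b$. As $y$ is also a prefix of $y'$, the position of the first $b$ shows that $r$ is empty. So $w/\pi=w/\psi$ for both $w\in S$, and $\pi=\psi$ by Lemma 1(1). This is a contradiction. ∎

## 6. LEARNING UNDER THE ADDITIONAL ASSUMPTION

Lemma 6 suggests choosing the consistent pattern of largest degree. Following [10], we use a nonsymmetric substitution to locate the variable.

### 6.1. *The Algorithm*

Suppose that a nonempty candidate substitution $u_w$ is given for each $w$ in a finite set $S$. A *scan* reads all strings of $S$ simultaneously. If their next letters agree, it emits this letter and advances by one. Otherwise it emits $x$, checks that each $w$ continues with $u_w$, and skips these occurrences. It succeeds if no check fails and all strings end together.

A scan takes linear time, and a successful scan emits a member of $\mathrm{Cons}(S)$. If $S$ is branching, $\pi\in\mathrm{Cons}(S)$ and $u_w=w/\pi$ for all $w$, then it emits $\pi$.

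**Round $m$ of the learner**

1. If $X_1=\dots=X_m$, output $X_1$ and end the round.
2. Compute the longest common prefix PRE and suffix SUF of the examples. If some example has length at most $|\mathrm{PRE}|+|\mathrm{SUF}|$, go to Step 5. Otherwise remove both from every example. This gives a branching set $S$.
3. Put $D=\mathrm{cont}(S)$. If this is 0, let $D$ instead be the number of positions at which the strings of $S$ do not all agree.
4. For each $g=1,\dots,m$ dividing $D$, in increasing order, and each $y\in S$, do the following.
   - Put $k=D/g$. Let $u$ be the shortest symmetry of $y$, or $y$ itself if it has none.
   - For each $w\in S$ let $u_w$ be the prefix of $w$ of length $|u|+(|w|-|y|)/k$. Skip this trial unless all these lengths are integers between 1 and $|w|$.
   - If the scan succeeds with a pattern $\phi$ of degree $k$, output $\mathrm{PRE}\,\phi\,\mathrm{SUF}$ and end the round.
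5. Output $x$.

### 6.2. *Correctness and Complexity*

THEOREM 6. *Let $\mu$ be admissible and satisfy Assumption 5. For every pattern $\pi$ the learner converges to $\pi$ with probability 1. Its expected total learning time is $O(|\pi|)$, with a constant depending only on $\mu$.*

*Proof.* Constant patterns are learned in Step 1, so let $\deg\pi\ge1$. Choose a finite branching subset $R$ of the range that contains a nonsymmetric string and has the same content as the range. If the range is not a chain, include an incomparable pair. If its content is 0, the range is finite, and we let $R$ be all of it.

Once all strings of $R$ have been substituted, PRE and SUF are correct. Moreover $D=g_0\deg\pi$, where $g_0$ depends only on $\mu$. Let $G$ be the first round $m\ge g_0$ with $R\subseteq\{Z_1,\dots,Z_m\}$, and consider any round from $G$ on.

All trials with $g<g_0$ fail by Lemma 6. For $g=g_0$, a successful trial can only output $\pi$, by Theorem 3. Such a trial exists. Indeed, if $y$ comes from a nonsymmetric substitution, then $u$ is this substitution, and so all $u_w$ are correct. Hence the learner has converged by round $G$.

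Round $m$ costs $O(m^2\sum_{i\le m}|X_i|)$, and $|X_i|\le|\pi|\,|Z_i|$. So the total learning time is $O(|\pi|\,G^3\sum_{i\le G}|Z_i|)$. Define $G_i$ like $G$, but for the sequence with $Z_i$ deleted. Then $G\le G_i+1$. Also $G_i$ is independent of $Z_i$ and distributed as $G$. Therefore

$$E\Big[G^3\sum_{i\le G}|Z_i|\Big]\le\sum_{i\ge1}E[|Z_i|]\;E\big[(G_i+1)^3\,\mathbf 1_{G_i+1\ge i}\big]=E[|Z|]\;E[(G+1)^4].$$

The distribution of $G$ depends only on $\mu$ and has an exponentially decreasing tail. Thus the right-hand side is a finite constant. ∎

### 6.3. *The Number of Rounds*

Formula (1) of [10] bounds the expected number of rounds in terms of $p$ and $p_{\rm sym}$ alone. No such bound holds, even if every string is a possible substitution. Let $q$ be the probability that two independent substitutions are incomparable.

THEOREM 7. *There is a learner that, for every pattern and every admissible distribution with $q>0$, converges within*

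$$O\Big(\frac1{1-p}+\frac1{1-p_{\rm sym}}+\frac1q\Big)$$

*expected rounds. Conversely, for every learner there are instances with arbitrarily small $q>0$ on which it needs $\Omega(1/q)$ expected rounds. These have patterns of length 7 and admissible distributions with range $\Sigma^+$ and $p,p_0,p_{\rm sym}\le3/4$.*

*Proof.* Replace Steps 3 and 4 by an exhaustive search for the pattern $\phi\in\mathrm{Cons}(S)$ of largest degree, and output $\mathrm{PRE}\,\phi\,\mathrm{SUF}$. By Lemma 6, the output is correct as soon as the substitutions include two first letters, two last letters, a nonsymmetric string and an incomparable pair. The first two expected waiting times are each at most $1+1/(1-p)$. The other two are at most $1/(1-p_{\rm sym})$ and $2/q$.

For the lower bound take $\pi,\psi,\mu,\nu$ from Theorem 1 with $g=2$ and $s=b$. Fix a distribution $\kappa$ with range $\Sigma^+$ whose length has a finite second moment. For $0<\epsilon\le1/2$ put

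$$\mu'=(1-\epsilon)\mu+\epsilon\kappa,\qquad\nu'=(1-\epsilon)\nu+\epsilon\kappa .$$

Both are admissible, with $p,p_0,p_{\rm sym}\le3/4$. The ranges of $\mu$ and $\nu$ are chains, while $a$ and $b$ are incomparable. So $\epsilon\kappa(b)/4\le q\le2\epsilon$ in both cases.

The distributions $\mu'_\pi$ and $\nu'_\psi$ have total variation distance at most $\epsilon$. For $m=\lfloor1/(2\epsilon)\rfloor$ examples the distance is at most $1/2$. Hence, on one of the two instances, the $m$-th hypothesis is wrong with probability at least $1/4$. There the expected number of rounds is at least $m/4=\Omega(1/q)$. ∎

## 7. CONCLUSIONS

An example distribution need not factor uniquely into a one-variable pattern and an irreducible source, even when nonsymmetric substitutions occur. The divisibility theorem controls this failure: representations are indexed by their degrees, and refinement corresponds to divisibility. Under the assumptions of [10], ambiguity is confined to ranges whose letter counts form a chain within one residue class modulo some $g\geq2$. For all other ranges, linear expected total learning time is achievable.

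We have determined the maximal number of irreducible representations up to a logarithmic factor. We have not determined the maximal number of *admissible* ones. It is at least three by Theorem 2, our only upper bound is that of Theorem 4, and we do not know whether an absolute bound exists. Also, all our ambiguous ranges have two elements. A one-variable word equation has at most three solutions unless it has infinitely many [9]. It would be interesting to know whether the size of an ambiguous range is restricted in a similar way.
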